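# Long Steps Give Gradient Descent the Krylov Rate on Cubic-Regularized Nonconvex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on an indefinite quadratic with cubic regularization. Carmon and Duchi showed that a constant step size reaches global accuracy $\varepsilon$ in roughly $\min\{\kappa,\varepsilon^{-1}\}$ iterations, where $\kappa$ is a condition number, and that Krylov subspace methods need only the square root of this number. We show that step sizes alone close this gap. With one predetermined sequence of positive step sizes, gradient descent converges to the global minimizer in $\min\{\kappa^{1/2},\varepsilon^{-1/2}\}$ iterations, up to polylogarithmic factors. Both exponents are optimal. The same sequence needs roughly $\varepsilon^{-1/4}$ iterations when the matrix has an eigengap, and a random perturbation extends the $\varepsilon^{-1/2}$ guarantee to the hard case.

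## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be a symmetric matrix with eigenvalues of either sign, and let $b\in\mathbb R^d$ and $\rho>0$. The problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=\tfrac12x^TAx+b^Tx+\tfrac\rho3\|x\|^3 \tag{P.cu}
$$

defines the step of the cubic-regularized Newton method [7, 8, 15]. In high dimension, $A$ is often available only through products with vectors. The simplest method that works under this restriction is gradient descent,

$$
x_{t+1}=x_t-\eta_t\nabla f(x_t)=x_t-\eta_t\big(Ax_t+b+\rho\|x_t\|x_t\big). \tag{1}
$$

The function $f$ can have saddle points and a suboptimal local minimizer. Carmon and Duchi [6, Theorem 3.1] nevertheless prove a rate of convergence to the global minimizer for (1) with a constant step size. Their bound for Krylov subspace methods is quadratically better. We ask whether this difference is due to the iteration (1) or only to its step size.

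### 1.1 Outline of the method and our contribution

**Acceleration by step sizes.** We construct a sequence $\eta_t>0$, fixed before the first iteration, that attains the Krylov rate up to polylogarithmic factors (Theorem 3.1). The method has no momentum, line search, clipping or eigenvector computation.

The table compares iteration counts and omits logarithmic factors. Here $\kappa$ is the condition number, $\kappa_2$ is its analogue for the second smallest eigenvalue, and $\bar\varepsilon$ is the normalized accuracy. All three are defined in (7).

| Method | Linear regime | Sublinear regime | With an eigengap |
|---|---|---|---|
| Gradient descent, constant step [5, 6] | $\kappa$ | $\bar\varepsilon^{-1}$ | $(\kappa_2/\bar\varepsilon)^{1/2}$ |
| Krylov subspace solutions [4, 6] | $\kappa^{1/2}$ | $\bar\varepsilon^{-1/2}$ | not treated |
| Gradient descent, this paper | $\kappa^{1/2}$ | $\bar\varepsilon^{-1/2}$ | $(\kappa_2/\bar\varepsilon)^{1/4}$ |

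The schedule does not depend on $\varepsilon$, $\kappa$ or $\kappa_2$. Its inputs are the constant step size of [6] and an upper bound $\Lambda$ on the logarithm that measures proximity to the hard case.

**Technique.** Our long steps change the Hessian of $f$ by far more than the small eigenvalues they are meant to resolve, so a Taylor approximation does not suffice. We instead change variables to straighten the spheres $\|x\|=\text{const}$. In the new variables, (1) is gradient descent on a convex quadratic with a small *relative* error in each gradient. We show that a slightly shortened Chebyshev schedule tolerates such errors.

**The hard case.** After a random perturbation of $b$, a valid $\Lambda$ is known explicitly. The $\varepsilon^{-1/2}$ rate then holds with high probability on every instance (Corollary 4.1).

### 1.2 Prior work

The closest work is that of Carmon and Duchi [4, 5, 6]. From it we take an exact expression for the optimality gap, the perturbation of $b$, and the idea of tracking the sign and growth of the iterate along the bottom eigenvector. Their analysis rests on monotonicity of $\|x_t\|$, which is not available for long steps. We know of no published improvement of their exponents for iteration (1).

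Other solvers for (P.cu) reach accelerated rates by combining eigenvalue computations with convex optimization [1, 11]. Wang and Abernethy [17] show that heavy-ball momentum shortens the initial phase in which $\|x_t\|$ grows.

For convex quadratics, Young [19] obtained acceleration with Chebyshev step sizes. Lebedev and Finogenov [12] found a stable recursive ordering of these steps. Agarwal, Goel and Zhang [2] bounded its partial products and its response to additive noise, and showed that it can fail on non-quadratic objectives. Sensitivity to a varying Hessian is studied in [16]. Our ordering is of the Lebedev–Finogenov type, and our dyadic splitting of partial products follows [2].

### 1.3 Recent work on long steps

**Smooth convex functions.** The silver schedule of Altschuler and Parrilo [3] needs about $\varepsilon^{-0.786}$ iterations. Following the lower bounds in [14, 18], Jeong and Hong [10] proved that no predetermined schedule does better on this class. Our exponent $1/2$ therefore depends on the structure of (P.cu).

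**Stationary points.** Liu, Zeng and Zhang [13] and He and Jiang [9] use adaptively clipped steps on functions with Lipschitz gradient and Hessian. They find an $\epsilon$-stationary point in about $\epsilon^{-7/4}$ iterations. Their nonconvex guarantees do not concern global optimality.

### 1.4 Paper organization

Section 2 collects facts about $f$. Section 3 defines the schedule, states the main theorem and sketches its proof. Section 4 treats the hard case, and Section 5 discusses optimality and limitations. The appendices contain the full proofs.

## 2 Preliminaries and solution structure

**Notation.** The eigenvalues of $A$ are $\lambda_{\min}=\lambda^{(1)}\le\lambda^{(2)}\le\cdots$, with $\lambda^{(2)}=\infty$ if $d=1$. We fix a unit eigenvector $v_1$ for $\lambda_{\min}$ and write $x^{(1)}=v_1^Tx$. Norms are Euclidean or spectral, $\beta\ge\|A\|$, and $(s)_+=\max\{s,0\}$. Let $x_\star$ be a global minimizer of $f$, and put

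$$
r=\|x_\star\|,\qquad F(x)=f(x)-f(x_\star),\qquad A_\star=A+\rho rI,
$$

$$
\gamma=\lambda_{\min}+\rho r,\qquad \sigma(x)=\rho(\|x\|-r),\qquad \theta(x)=\lambda_{\min}+\rho\|x\|=\gamma+\sigma(x).
$$

### 2.1 Characterization and bounds

A global minimizer satisfies $A_\star x_\star=-b$ and $A_\star\succeq0$ [7, Theorem 3.1]. Hence

$$
\nabla f(x)=A_\star(x-x_\star)+\sigma(x)x. \tag{2}
$$

If $b^{(1)}\neq0$, then $\gamma>0$ and $x_\star^{(1)}=-b^{(1)}/\gamma$. Direct expansion gives, for all $x$ and $y$,

$$
f(y)=f(x)+\nabla f(x)^T(y-x)+\tfrac12(y-x)^T(A+\rho\|x\|I)(y-x)+\tfrac\rho6(\|y\|-\|x\|)^2(\|x\|+2\|y\|). \tag{3}
$$

Expanding at $x_\star$ gives the identity used in [6]:

$$
F(x)=\tfrac12(x-x_\star)^TA_\star(x-x_\star)+\tfrac\rho6(\|x\|-r)^2(r+2\|x\|). \tag{4}
$$

Let $R$ be the larger root of $\rho R^2=\beta R+\|b\|$. Then $r\le R$, because $\|b\|\ge(\rho r-\beta)r$. Also, $f(x)\le0$ implies $\|x\|\le2R$, because $\frac\rho3s^2>\frac\beta2s+\|b\|$ for $s>2R$.

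### 2.2 A gradient inequality

The next lemma is a Polyak–Łojasiewicz inequality with a correction for negative curvature. It replaces monotonicity of the norm in our analysis.

**Lemma 2.1.** *For every $x$,*

$$
2(x-x_\star)^T\nabla f(x)\ge2F(x)+\theta(x)\|x-x_\star\|^2. \tag{5}
$$

*If $F(x)>0$, then*

$$
\frac{\|\nabla f(x)\|^2}{F(x)}-\theta(x)\ge\frac{F(x)}{\|x-x_\star\|^2}. \tag{6}
$$

*Proof.* Let $\Delta=x-x_\star$. Since $2\Delta^Tx=\|\Delta\|^2+\|x\|^2-r^2$, equation (2) gives

$$
2\Delta^T\nabla f(x)=2\Delta^TA_\star\Delta+\sigma(x)\|\Delta\|^2+\rho(\|x\|-r)^2(\|x\|+r).
$$

One copy of $\Delta^TA_\star\Delta$ is at least $\gamma\|\Delta\|^2$. By (4), the other copy and the last term sum to at least $2F(x)$. This proves (5). For (6), combine (5) with $2\Delta^T\nabla f(x)\le F(x)+\|\Delta\|^2\|\nabla f(x)\|^2/F(x)$. ∎

## 3 Gradient descent with long steps

**Assumption 1.** The initial point satisfies $f(x_0)\le0$, $\|x_0\|\le r$ and $b^{(1)}x_0^{(1)}\le0$.

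**Assumption 2.** The base step size satisfies $0<\eta\le\frac1{4(\beta+\rho R)}$.

Assumption 2 is the same as in [6]. Assumption 1 holds on the segment from the origin to the Cauchy point, which is the initialization required there. For a target accuracy $\varepsilon>0$, define

$$
\kappa=\frac1{\eta\gamma},\qquad \chi=\min\{\lambda^{(2)}+\rho r,\ \rho r\},\qquad\kappa_2=\frac1{\eta\chi},\qquad\bar\varepsilon=\frac{\eta\varepsilon}{r^2}. \tag{7}
$$

### 3.1 The schedule and its stability

Define angles $\phi^k_1,\dots,\phi^k_{2^k}$ by $\phi^0_1=0$ and

$$
\phi^k_{2t-1}=\frac\pi2-\frac{\phi^{k-1}_t}2,\qquad\phi^k_{2t}=\frac{\phi^{k-1}_t}2.
$$

Only the last angle is zero. For $k\ge1$, set

$$
h^k_t=(\sin\phi^k_t)^{-(2-1/k)},\qquad0<t<2^k.
$$

The exponent $2$ would give Chebyshev-type steps. Lowering it by $1/k$ shortens each step by at most a factor of two, and provides damping at every scale of the spectrum.

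Fix positive integers $c$ and $\Lambda$, and let $Q_k=(2k)^c$. The schedule is built as follows.

- A *block of level $k$* consists of $2^k-1$ steps, of sizes $\eta Q_k^{-8}h^k_t$ for $t=1,\dots,2^k-1$.
- *Epoch $k$* consists of $\Lambda Q_k^{12}2^{k-j}$ blocks of level $j$, for $j=1,\dots,k$ in this order.
- The *schedule* is the concatenation of epochs $1,2,\dots$.

Let $T_k$ be the number of steps in the first $k$ epochs. Then $T_k\le\sum_{i\le k}i\Lambda Q_i^{12}2^i\le\Lambda2^kQ_k^{13}$.

The following proposition describes one block on a convex quadratic with inexact gradients. Appendix A contains the proof.

**Proposition 3.1.** *Let $k\ge1$, $n=2^k$, $h_t=h^k_t$ and $P(\lambda)=\prod_{0<t<n}(1-h_t\lambda)$.*

*(i) We have $n^2/20\le\sum_th_t\le n^2$, and $0\le P(\lambda)\le(1+n^2\lambda/20)^{-1}$ on $[0,1]$.*

*(ii) There is a numerical constant $C_0$ such that the following holds for all $Q\ge C_0k^{20}$ and $0\le\zeta\le1/Q$. Let $\alpha>0$, $0\preceq\alpha H\preceq I$, $\tau=\alpha n^2$, and*

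$$
w_{s+1}=w_s-\alpha h_s(Hw_s+e_s),\qquad G=\|(I+\tau H)^{-1}Hw_1\|.
$$

*Let $1\le t\le n$, and suppose that $\|e_s\|\le\zeta(\|Hw_s\|+G)$ for all $s<t$. Then*

$$
\sum_{s\le\min\{t,n-1\}}\alpha h_s(\|Hw_s\|+G)\le Q\tau G. \tag{8}
$$

*If $t=n$, then also*

$$
\|(I+\tau H)(w_n-P(\alpha H)w_1)\|\le Q\zeta\tau G. \tag{9}
$$

### 3.2 Convergence rate guarantees

**Theorem 3.1.** *There are numerical constants $c$ and $C$ with the following property. Let Assumptions 1 and 2 hold, let $b^{(1)}\ne0$, and run (1) with the above schedule, where*

$$
\Lambda\ge1+\log\Big(1+\frac{(-\lambda_{\min})_+^2}{4\rho|b^{(1)}|}\Big).
$$

*Then $\|x_t-x_\star\|\le4r$ for all $t$, and the values of $f$ at the ends of blocks are non-increasing. For every $k\ge1$,*

$$
F(x_{T_k})\le\frac{r^2}\eta\min\{4^{-k},\ \kappa_216^{-k}\}, \tag{10}
$$

*and whenever $4^k>2^c\kappa$,*

$$
F(x_{T_k})\le F(x_0)\exp\big(-\Lambda2^k/\sqrt\kappa\big). \tag{11}
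$$

*Consequently, for $0<\varepsilon<F(x_0)$, we have $F(x_t)\le\varepsilon$ at some block end $t\le\Lambda M(2\log_2M)^C$ and at all later block ends, where*

$$
M=2+\min\Big\{\sqrt\kappa\Big(1+\frac1\Lambda\log\frac{F(x_0)}\varepsilon\Big),\ \ \bar\varepsilon^{-1/2},\ \ (\kappa_2/\bar\varepsilon)^{1/4}\Big\}.
$$

For comparison, the iteration bound in [6, Theorem 3.1] is

$$
6\Big[\log\Big(1+\frac{(-\lambda_{\min})_+^2}{4\rho|b^{(1)}|}\Big)+\log\frac{(\beta+2\rho r)r^2}\varepsilon\Big]\min\Big\{\kappa,\frac{10}{\bar\varepsilon}\Big\}.
$$

Appendix B proves the theorem. The argument has a local part and a global part.

*The local part.* To each level we attach a curvature $\mu=4^{-k}/\eta$ and a length $\ell$ that depends on the instance. The set $\{F\le\mu\ell^2\}$ has diameter $O(\ell)$. Around each of its points, our change of variables is nearly an isometry at distances much smaller than $\ell$. Proposition 3.1 keeps the whole block in this region. It follows that the block decreases $f$, and that the decrease controls the gradient at its last point.

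*The global part.* Suppose that the gap stays comparable to $\mu\ell^2$ for many blocks. Most of these blocks decrease $f$ very little, so they end with a small gradient. Inequality (6) then forces $-\theta(x)$ to be at least of order $\mu$. Each step multiplies $|x^{(1)}|$ by at least $1-\eta_t\theta(x_t)$, so this coordinate grows exponentially. Since the iterates are bounded, this cannot last for a whole epoch.

## 4 Randomization for the hard case

When $b^{(1)}=0$, iterates started at the origin remain orthogonal to $v_1$. As in [6, Section 5.1], we perturb $b$. For us the perturbation also supplies the parameter $\Lambda$. By (4), $F(0)\le\frac12\|b\|R+\frac\rho6R^3\le\rho R^3$, so only accuracies $\varepsilon\le\rho R^3$ are of interest.

**Corollary 4.1.** *Let $d\ge3$, $0<\varepsilon\le\rho R^3$, $\delta\in(0,1)$ and $0<\eta\le\frac1{8(\beta+\rho R)}$. Let $u$ be uniform on the unit sphere, and set*

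$$
\varsigma=\frac{\rho\eta\varepsilon}2,\qquad\Lambda=\Big\lceil1+\log\Big(1+\frac{\beta^2\sqrt d}{\rho\varsigma\delta}\Big)\Big\rceil,\qquad M=2+\bar\varepsilon^{-1/2}.
$$

*Run the schedule from $x_0=0$ with $b+\varsigma u$ in place of $b$. With probability at least $1-\delta$, we have $F(x_t)\le\varepsilon$ at some block end $t\le\Lambda M(2\log_2M)^{C'}$ and at all later block ends. Here $F$ is the gap of the unperturbed problem and $C'$ is a numerical constant.*

The proof is in Appendix C.

If $b^{(1)}\neq0$ but no valid $\Lambda$ is known, restarts are a deterministic alternative. For $i=1,2,\dots$, run $2^i$ steps from $x_0$ with each $\Lambda\in\{1,2,4,\dots,2^i\}$, and keep the best point seen. If Theorem 3.1 gives the bound $T$ for the smallest valid $\Lambda$, this procedure takes $O(T\log T)$ steps.

## 5 Discussion

### 5.1 Comparison with Krylov methods and constant steps

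For $x_0=0$ and any step sizes, $x_t$ lies in $\mathcal K_t=\mathrm{span}\{b,Ab,\dots,A^{t-1}b\}$. For $t<d$, Carmon and Duchi [4, Theorem 5] give two families of instances on which every $x\in\mathcal K_t$ satisfies, respectively,

$$
F(x)>\frac{(\lambda_{\max}-\lambda_{\min})r^2}{16(t+\frac12)^2}\qquad\text{and}\qquad F(x)>\frac{F(0)}{1+\rho r/(3\gamma)}\exp\Big(-\frac{4t}{\sqrt{\kappa'}-1}\Big),
$$

where $\kappa'=(\lambda_{\max}+\rho r)/\gamma$. If $\lambda_{\max}\ge0$, $\beta=\|A\|$ and $\eta$ is maximal, then $\kappa'$ and $\kappa$ have the same order. The exponents of $\kappa$ and $\bar\varepsilon$ in our first two rates are therefore optimal.

Unbounded steps are necessary. Take $A=\mathrm{diag}(0,1)$, $b=(-\rho,0)$ and $x_0=0$, so that $r=1$. As long as $\sum_{s<t}\eta_s\le1/(2\rho)$, the first coordinate of $x_t$ lies in $[0,\frac12]$ and $F(x_t)\ge5\rho/24$. Bounded steps thus need $\Omega(1/\varepsilon)$ iterations for $\varepsilon=\rho/5$.

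### 5.2 Comparison with the trust-region problem

For Krylov methods, the cubic and trust-region problems have the same rates. For gradient descent they do not, since our theorem has no counterpart for projected gradient descent on a ball.

**Proposition 5.1.** *Let $0<\nu\le\frac12$, $A=-\mathrm{diag}(1,1-\nu)$ and $b=-\frac\nu{100}(1,1)$. Apply projected gradient descent to $\frac12x^TAx+b^Tx$ on the unit ball, from the origin and with arbitrary positive steps. The optimality gap is at least $\nu/12$ for all $t\le1/(2\nu)$.*

*Proof.* Projection only rescales the iterate, and $(1-\nu)(1+\eta_t)\le1+\eta_t(1-\nu)$. By induction, the coordinates satisfy $0\le x_{t,1}\le(1-\nu)^{-t}x_{t,2}\le2x_{t,2}$. Thus $x_{t,2}^2\ge\|x_t\|^2/5$, and the objective is at least $-\frac12+\frac\nu{10}-\|b\|\ge-\frac12+\frac\nu{12}$. The optimal value is at most $-\frac12$. ∎

### 5.3 Limitations

The constants $c$ and $C$ are large, and we have not tried to reduce them. The schedule is therefore not a practical substitute for the Lanczos method, whose iterate is at least as good as that of any gradient descent run from the origin. We do not know whether the factor $(\log M)^C$ can be removed, or whether a single run can achieve these rates without a bound $\Lambda$.

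## References

[1] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan and T. Ma. Finding approximate local minima faster than gradient descent. *STOC*, 2017.

[2] N. Agarwal, S. Goel and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021. arXiv:2103.01338.

[3] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

[4] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. *NeurIPS*, 2018. arXiv:1806.09222.

[5] Y. Carmon and J. C. Duchi. Gradient descent finds the cubic-regularized nonconvex Newton step. *SIAM Journal on Optimization*, 29(3), 2019.

[6] Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 62(2), 2020. arXiv:2003.04546.

[7] C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Mathematical Programming*, 127, 2011.

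[8] A. Griewank. The modification of Newton's method for unconstrained optimization by bounding cubic terms. Technical Report NA/12, University of Cambridge, 1981.

[9] C. He and X. Jiang. Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917, 2026.

[10] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[11] R. Jiang, M.-C. Yue and Z. Zhou. An accelerated first-order method with complexity analysis for solving cubic regularization subproblems. arXiv:1911.12545, 2019.

[12] V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics*, 11(2), 1971.

[13] Y. Liu, Z. Zeng and J. Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.

[14] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

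[15] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.

[16] D. Pasechnyuk-Vilensky and M. Takáč. Chebyshev-exact acceleration under Hessian variation, I: Sine-Jacobi method. arXiv:2606.16671, 2026.

[17] J.-K. Wang and J. Abernethy. Quickly finding a benign region via heavy ball momentum in non-convex optimization. arXiv:2010.01449, 2020.

[18] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

[19] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32, 1953.

## A Proof of Proposition 3.1

Write $\phi_t=\phi_t^k$ and $p=2-1/k$. For $t>0$, let $m_t$ be the largest power of two dividing $t$, and set $m_0=n$. On any set of consecutive integers in $\{0,\dots,n-1\}$, the function $m$ has a unique maximizer.

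Angles with odd index lie in $[\pi/4,\pi/2]$, so $m_t\phi_t\in[\pi/4,\pi/2]$ for $0<t<n$. Therefore

$$
\frac1{\sqrt2\,m_t}\le\sin\phi_t\le\frac\pi{2m_t},\qquad\frac{m_t^2}5\le h_t\le2m_t^2, \tag{12}
$$

where we used $(\sin\phi_t)^{1/k}\ge n^{-1/k}=\frac12$. Since $\sum_{0<t<n}m_t^2=n(n-1)/2$, the bounds on $\sum_th_t$ follow.

For $0\le s<t\le n$, let $P_{s,t}(\lambda)=\prod_{s<i<t}(1-h_i\lambda)$. We write $\|\cdot\|_\infty$ for the maximum modulus on $[0,1]$. Parametrize $\lambda=z^p$ with $z=\sin\omega\in[0,1]$. Then $\lambda\le2\max\{z,1/n\}^2$.

For $y\ge0$ we have $|1-y^{p/2}|\le|1-y|$, and for $y\ge1$ we have $|1-y^{p/2}|\le\frac p2|1-y|$. Hence

$$
|1-h_i\lambda|\le\Big|1-\frac{z^2}{\sin^2\phi_i}\Big|\Big(1-\frac1{2k}\Big)^{\mathbf 1\{\sin\phi_i\le z\}}. \tag{13}
$$

### A.1 The full product

By induction on $k$, the angles $\phi_1,\dots,\phi_{n-1}$ consist of $\pi/2$ once and of each $j\pi/n$ with $0<j<n/2$ twice. So $P(\lambda)$ is $1-\lambda$ times a square, and $P\ge0$ on $[0,1]$.

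If $z\le\sin(\pi/n)$, all factors lie in $[0,1]$, and $P(\lambda)\le\exp(-\lambda\sum_th_t)\le(1+n^2\lambda/20)^{-1}$.

Otherwise $z\ge2/n$. By (13) and the factorization of the Fejér kernel,

$$
P(\lambda)\le\prod_{j=1}^{n-1}\Big|1-\frac{\sin^2\omega}{\sin^2(j\pi/n)}\Big|=\frac{\sin^2n\omega}{n^2z^2}.
$$

Since $n^2z^2\ge\max\{4,n^2\lambda/2\}\ge1+n^2\lambda/4$, part (i) follows.

### A.2 Partial products

Call a pair $s<t$ *anchored* if $m_i<\max\{m_s,m_t\}$ for all $s<i<t$. In particular, all pairs $(0,t)$ and $(s,n)$ are anchored.

**Lemma A.1.** *There is a number $K\ge1$ with $K=O(k^6)$ such that every anchored pair satisfies*

$$
\|P_{s,t}\|_\infty\le K,\qquad\|\lambda P_{s,t}\|_\infty\le K/(t-s)^2.
$$

*Proof.* Let $l=t-s-1$. We may assume $l\ge1$ and $z>0$. For $s<i<t$, the number $m_i$ divides $i-s$ or $t-i$, so $m_i\le l$.

*Dyadic pieces.* We use the identity

$$
\Big(1-\frac{\sin^2\omega}{\sin^2\phi}\Big)\Big(1-\frac{\sin^2\omega}{\cos^2\phi}\Big)=1-\frac{\sin^22\omega}{\sin^22\phi}.
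$$

Let $m$ be a power of two dividing $j$, where $0<j<n$. Applying the identity repeatedly gives

$$
\prod_{j-m<i\le j}\Big(1-\frac{z^2}{\sin^2\phi_i}\Big)=1-\frac{\sin^2m\omega}{\sin^2\phi^{k-\log_2m}_{j/m}}.
$$

By (12) at level $k-\log_2m$, and since $|\sin m\omega|\le\min\{1,mz\}$, the subtracted term is at most $2(m_jz)^2/\max\{1,mz\}^2$. The product over this piece therefore has modulus at most

$$
2^{\mathbf 1\{m_jz>1\}}\Big(\frac{\max\{1,m_jz\}}{\max\{1,mz\}}\Big)^2. \tag{14}
$$

*Decomposition.* Let $j_*$ maximize $m$ on $\{s,\dots,t-1\}$. Split $(s,j_*]$ at the points $j_0=s$, $j_{a+1}=j_a+m_{j_a}$. These points reach $j_*$ exactly, and $m_{j_a}$ strictly increases along them. The ratios in (14) telescope to at most $\max\{1,lz\}^2$.

Next, $t-1-j_*<m_{j_*}$. Split $(j_*,t-1]$ according to the binary digits of its length, largest first. Each of these pieces has $m_j=m$, so its ratio is $1$.

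Within each of the two families, the values $m_j$ at the right endpoints are distinct powers of two, none larger than $l$. The factors of $2$ in each family thus multiply to at most $\max\{1,2lz\}$. Altogether,

$$
\prod_{s<i<t}\Big|1-\frac{z^2}{\sin^2\phi_i}\Big|\le(1+2lz)^4.
$$

*Damping.* Let $m$ be the power of two in $[2/z,4/z)$. By (12), each multiple $i$ of $m$ in $(s,t)$ has $\sin\phi_i\le z$. There are at least $lz/4-1$ such multiples. Hence (13) gives

$$
|P_{s,t}(\lambda)|\le2(1+2lz)^4e^{-lz/(8k)}.
$$

Finally, $(t-s)^2\lambda\le2(1+2lz)^2$, and $\sup_{y\ge0}(1+2y)^6e^{-y/(8k)}=O(k^6)$. ∎

Now take any pair with $t-s\ge2$, and let $j$ maximize $m$ on $(s,t)$. Both $(s,j)$ and $(j,t)$ are anchored, and $P_{s,t}=P_{s,j}P_{j,t}(1-h_j\lambda)$. One of $j-s$ and $t-j$ is at least $(t-s)/2$. Lemma A.1 and (12) therefore give

$$
\|\lambda P_{s,t}\|_\infty\le\frac{4K^2}{(t-s)^2}+2K^2\sum_{s<j<t}\frac{m_j^2}{(j-s)^2(t-j)^2}. \tag{15}
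$$

This bound also holds for $t-s=1$.

### A.3 Weights for the accumulated error

Define weights by

$$
W_t=\frac{n^2}{t^2}+\frac1{14k}\sum_{0<s<t}\frac{m_s^2W_s}{(t-s)^2},\qquad1\le t\le n. \tag{16}
$$

**Lemma A.2.** *We have $W_t\ge1$, $W_n\le2$ and $\sum_{0<t<n}m_t^2W_t\le28kn^2$.*

*Proof.* The first claim is clear. The third follows from the second and (16) at $t=n$. For the second, let

$$
Y_k(y)=\sum_{0=t_0<t_1<\dots<t_j=2^k}\ \prod_{i=1}^j\frac{y\,m_{t_i}^2}{(t_i-t_{i-1})^2},
$$

where the sum runs over chains of every length $j\ge1$. Unrolling (16) gives $W_n=14k\,Y_k(1/(14k))$.

We sum out the odd points of each chain, in the manner of cyclic reduction. For every integer $l\ge1$,

$$
\sum_{0<i<l}\frac1{i^2(l-i)^2}=\frac1{l^2}\sum_{0<i<l}\Big(\frac1i+\frac1{l-i}\Big)^2\le\frac7{l^2}.
$$

Odd points have $m=1$. Fix two successive even points of a chain, at distance $l$, and sum over all sets of odd points between them. Apart from the factor $m^2$ at the right endpoint, the result is at most

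$$
\sum_{a\ge0}\frac{y(7y)^a}{l^2}=\frac{y'}{l^2},\qquad\text{where }\ \frac1{y'}=\frac1y-7\ \text{ and }\ y<\frac17.
$$

Halving all the even points leaves each ratio $m^2/l^2$ unchanged. Thus $Y_k(y)\le Y_{k-1}(y')$. Since $Y_0(y)=y$, applying this $k$ times gives $Y_k(1/(14k))\le1/(7k)$. ∎

### A.4 Proof of part (ii)

Replacing $H$ by $\alpha H$ and $e_s$ by $\alpha e_s$, we may assume $\alpha=1$. Then

$$
w_j=P_{0,j}(H)w_1-\sum_{0<s<j}h_sP_{s,j}(H)e_s. \tag{17}
$$

By (16), $\sum_{s<j}m_s^2W_s/(j-s)^2\le14kW_j$. Use this once for the first term of (15) and twice for the second. This gives

$$
\sum_{0<s<j}h_s\|\lambda P_{s,j}\|_\infty W_s\le\big(8\cdot14k+4(14k)^2\big)K^2W_j\le900K^2k^2W_j. \tag{18}
$$

Choose $C_0$ so that $C_0k^{20}\ge8000K^3k^2$. We claim that $\|Hw_j\|+G\le4KW_jG$ for all $j\le t$.

Assume the claim for all smaller indices. By Lemma A.1, the first term of (17) contributes at most $\|(1+n^2\lambda)P_{0,j}\|_\infty G\le2KW_jG$ to $\|Hw_j\|$. By (18), the sum contributes at most $3600\zeta K^3k^2W_jG\le W_jG$. Since $G\le W_jG$, the claim follows.

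By the claim, (12) and Lemma A.2, the left side of (8) is at most $224Kkn^2G\le Qn^2G$.

If $t=n$, put $\xi=w_n-P(H)w_1$. By (18) and $W_n\le2$, we have $\|H\xi\|\le7200\zeta K^3k^2G$. The pairs $(s,n)$ are anchored, so (17) also gives $\|\xi\|\le224\zeta K^2kn^2G$. These two bounds imply (9). ∎

## B Proof of Theorem 3.1

In this appendix, $O(\cdot)$ hides numerical constants that **do not depend on $c$**. We take $c$ so large that $Q_k\ge C_0k^{20}$ for all $k$. Since $Q_k\ge2^c$, increasing $c$ makes any term $O(Q_k^{-1/2})$ as small as we wish, uniformly in $k$. We do this finitely many times.

Choose the sign of $v_1$ so that $b^{(1)}<0$. Then $x_0^{(1)}\ge0$ and $x_\star^{(1)}>0$. For each level $k$, put

$$
\mu_k=\frac{4^{-k}}\eta,\qquad\alpha_k=\eta Q_k^{-8},\qquad\tau_k=4^k\alpha_k=\frac{Q_k^{-8}}{\mu_k},\qquad\tau_k'=\alpha_k\sum_th^k_t\in\Big[\frac{\tau_k}{20},\tau_k\Big].
$$

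Define length scales by

$$
\ell_k(x)^2=\mu_kx^T(A_\star+\mu_kI)^{-1}x+\frac{\mu_k}\rho\|x\|+\frac{\mu_k^2}{\rho^2},\qquad\ell_k=\ell_k(x_\star).
$$

We omit the subscript $k$ when the level is fixed. The proof rests on two lemmas, which we prove in Sections B.4–B.6.

**Lemma B.1.** *If $F(\bar x)\le\mu\ell^2$, then $\|\bar x-x_\star\|=O(\ell)$ and $\ell=O(\ell(\bar x))$.*

**Lemma B.2.** *Suppose $f(\bar x)\le0$ and $F(\bar x)\le\mu\ell^2$. Let $\bar x=z_1,\dots,z_n=x^+$ be the iterates of a block of level $k$, where $n=2^k$, and let $D=f(\bar x)-f(x^+)$.*

*(a) We have $D\ge0$, $\ \tau\|\nabla f(x^+)\|^2=O(D)$ and $\sum_t\|z_{t+1}-z_t\|^2=O(Q^2\tau D)$.*

*(b) If $\gamma>2^c\mu$, then $F(x^+)\le\exp(-Q^{-8})F(\bar x)$.*

*(c) If $\gamma\le2^c\mu$ and $\bar x^{(1)}\ge0$, then $(x^+)^{(1)}\ge\tau|b^{(1)}|/40$ and*

$$
(x^+)^{(1)}\ge\bar x^{(1)}\exp\Big(-\tau'\theta(x^+)-O\Big(Q^{-9}+\frac{Q^3D}{\mu\ell^2}\Big)\Big).
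$$

### B.1 Distance to the solution

Define

$$
\varrho_k=\min\{\ell_k,\ r,\ r\sqrt{\mu_k/\chi}\},\qquad E_k=\mu_k\varrho_k^2.
$$

As a function of $\mu$, the length $\ell$ is non-decreasing and $\ell/\mu$ is non-increasing. Hence $E_k/64\le E_{k+1}\le E_k$.

Assumption 2 gives $\mu_1\ge\beta+\rho r\ge\max\{\|A_\star\|,\chi\}$, and so $\ell_1\ge\mu_1/\rho\ge r$. By (4), $E_1=\mu_1r^2\ge F(0)\ge F(x_0)$.

Call a block of level $j$ *admissible* if its starting point has $f\le0$ and $F\le E_j$. Lemma B.2 applies to every admissible block.

**Lemma B.3.** *(i) If all blocks up to a given one are admissible, then all their iterates satisfy $\|x_t-x_\star\|\le4r$.*

*(ii) If $\|x-x_\star\|\le4r$, $x^{(1)}\ge0$ and $F(x)\le E_k$, then $\|x-x_\star\|=O(\varrho_k)$.*

*Proof.* (i) No admissible block increases $f$. The decreases over all the blocks of level $j$ therefore sum to at most $E_j\le\mu_jr^2$. By Lemma B.2(a),

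$$
\sum_t\|x_{t+1}-x_t\|^2=O\Big(\sum_jQ_j^2\tau_j\mu_jr^2\Big)=O\Big(r^2\sum_jQ_j^{-6}\Big),
$$

which is at most $r^2$ for large $c$.

Given $t$, let $s\le t$ be the last index with $\|x_s\|\le r$. It exists by Assumption 1. If $s=t$, we are done. Otherwise $\|x_{s+1}-x_\star\|\le3r$. For $s<i<t$ we have $\theta(x_i)>0$, so (5) gives

$$
\|x_{i+1}-x_\star\|^2\le\|x_i-x_\star\|^2+\|x_{i+1}-x_i\|^2.
$$

Hence $\|x_t-x_\star\|^2\le10r^2$.

(ii) The case $\varrho_k=r$ is immediate, and the case $\varrho_k=\ell_k$ is Lemma B.1. In the remaining case, $F(x)\le\chi\varrho_k^4/r^2$. Let $\Delta_\perp$ be the component of $x-x_\star$ orthogonal to $v_1$. By (4), both $\|\Delta_\perp\|$ and $\big|\|x\|-r\big|$ are $O(\sqrt{F(x)/\chi})=O(\varrho_k^2/r)$. Since $x^{(1)}$ and $x_\star^{(1)}$ are nonnegative,

$$
(x^{(1)}-x_\star^{(1)})^2\le\big|(x^{(1)})^2-(x_\star^{(1)})^2\big|\le(\|x\|+r)\Big(\big|\|x\|-r\big|+\|\Delta_\perp\|\Big)=O(\varrho_k^2).
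$$

As $\varrho_k\le r$, this proves the claim. ∎

### B.2 Sublinear convergence

We prove by induction that epoch $k$ starts with $f\le0$ and $F\le E_k$, and that all earlier blocks are admissible. The case $k=1$ was checked above.

Suppose the statement holds for $k$. The blocks of epoch $k$ have levels $j\le k$, and $E_k\le E_j$. By Lemma B.2(a), they are all admissible. It remains to show that the epoch ends with $F\le E_{k+1}$. We use its last $N=\Lambda Q^{12}$ blocks, which have level $k$.

If $\gamma>2^c\mu$, Lemma B.2(b) shows that these blocks multiply the gap by at most $\exp(-\Lambda Q^4)\le1/64$, as required.

Now let $\gamma\le2^c\mu$. Then $\gamma\le2^c\mu_j$ for all $j\le k$. By Lemma B.2(c), the first coordinate is positive at the end of every block so far.

Let $y_1,\dots,y_N$ be the endpoints of the last $N$ blocks, and let $D_1,\dots,D_N$ be their decreases. Then $\sum_iD_i\le E_k$. Suppose, for a contradiction, that $F(y_N)>E_{k+1}$. Then $E_k/64<F(y_i)\le E_k$ for every $i$, and Lemma B.3 gives $\|y_i-x_\star\|=O(\varrho_k)$. By (6) and Lemma B.2(a),

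$$
-\tau'\theta(y_i)\ge\frac{\tau'F(y_i)}{\|y_i-x_\star\|^2}-\frac{\tau'\|\nabla f(y_i)\|^2}{F(y_i)}\ge c_0Q^{-8}-O(D_i/E_k), \tag{19}
$$

where $c_0>0$ is a numerical constant independent of $c$.

Insert (19) into Lemma B.2(c) and sum over $i=2,\dots,N$. Since $E_k\le\mu\ell^2$,

$$
\log\frac{y_N^{(1)}}{y_1^{(1)}}\ge(N-1)\big(c_0Q^{-8}-O(Q^{-9})\big)-O(Q^3)\ge\frac{c_0}4\Lambda Q^4. \tag{20}
$$

We next bound the same ratio from above. Some $i$ has $D_i/E_k\le1/N\le Q^{-12}$. For this $i$, inequality (19) gives $-\lambda_{\min}\ge-\theta(y_i)\ge c_0\mu/2$. Thus $\lambda_{\min}<0$, $\mu=O(|\lambda_{\min}|)$, and $\rho r=\gamma-\lambda_{\min}=O(Q|\lambda_{\min}|)$.

We also have $y_N^{(1)}\le5r$ and $y_1^{(1)}\ge\tau|b^{(1)}|/40$. Therefore

$$
\frac{y_N^{(1)}}{y_1^{(1)}}\le\frac{200Q^8\mu r}{|b^{(1)}|}=O(Q^9)\frac{\lambda_{\min}^2}{4\rho|b^{(1)}|}=O(Q^9e^\Lambda).
$$

For large $c$ this contradicts (20), and the induction is complete.

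Every block is thus admissible, which gives the monotonicity and boundedness claims of the theorem. Moreover, $F(x_{T_k})\le E_{k+1}\le\min\{\mu_kr^2,\mu_k^2r^2/\chi\}$, which is (10).

### B.3 Linear convergence and the iteration count

Let $j$ be the first level with $\gamma>2^c\mu_j$. Since $\gamma\le\mu_1$, we have $j\ge2$, and minimality gives $2^j\le2^{1+c/2}\sqrt\kappa$.

If $4^k>2^c\kappa$, then $j\le k$, and epoch $k$ contains $\Lambda Q_k^{12}2^{k-j}$ blocks of level $j$. By Lemma B.2(b), they multiply the gap by at most

$$
\exp\big(-\Lambda Q_k^42^{k-j}\big)\le\exp\big(-\Lambda2^k/\sqrt\kappa\big).
$$

No other block increases the gap, so (11) holds.

Finally, let $k$ be the smallest integer with $2^k\ge2^cM$. Then (10) or (11) gives $F(x_{T_k})\le\varepsilon$. Once $c$ is fixed, $T_k\le\Lambda2^k(2k)^{13c}\le\Lambda M(2\log_2M)^C$ for a numerical constant $C$. ∎

### B.4 Proof of Lemma B.1

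Let $\Delta=\bar x-x_\star$, $\omega=\big|\|\bar x\|-r\big|$ and $\nu=\mu/\rho$. By (4),

$$
\Delta^TA_\star\Delta\le2\mu\ell^2,\qquad\omega^2(r+\|\bar x\|)\le6\nu\ell^2.
$$

We have $\|\Delta\|^2=\|\bar x\|^2-r^2-2x_\star^T\Delta=r^2-\|\bar x\|^2+2\bar x^T\Delta$. So, for either $z\in\{x_\star,\bar x\}$,

$$
\|\Delta\|^2\le2|z^T\Delta|+2\omega\|z\|+\omega^2.
$$

The Cauchy–Schwarz inequality for $A_\star+\mu I$ gives $|z^T\Delta|\le\ell(z)(2\ell^2+\|\Delta\|^2)^{1/2}$. Also, $\omega^2\|z\|^2\le6\nu\|z\|\ell^2\le6\ell(z)^2\ell^2$, and $\omega^3\le6\nu\ell^2\le6\ell(z)\ell^2$. Hence

$$
\|\Delta\|^2=O\big(\ell(z)\|\Delta\|+\ell(z)\ell+\ell(z)^{2/3}\ell^{4/3}\big). \tag{21}
$$

Taking $z=x_\star$ gives $\|\Delta\|=O(\ell)$.

For the second claim we may assume $\ell(\bar x)\le\ell$. Taking $z=\bar x$ in (21) then gives $\|\Delta\|^2=O(\ell(\bar x)^{2/3}\ell^{4/3})$. By the definition of $\ell$,

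$$
\ell^2\le2\ell(\bar x)^2+3\|\Delta\|^2=O(\ell(\bar x)^{2/3}\ell^{4/3}).
$$

Thus $\ell=O(\ell(\bar x))$. ∎

### B.5 The change of variables

Fix $\bar x$ with $F(\bar x)\le\mu\ell^2$. Write $\bar x=\bar ru$, where $\bar r=\|\bar x\|$ and $u$ is a unit vector (arbitrary if $\bar x=0$). Define

$$
B=A_\star+\mu I,\qquad H=B+\rho\bar r\,uu^T,\qquad a=\rho H^{-1}u,
$$

$$
q(x)=\bar r\|x\|-\bar x^Tx=\tfrac12\|x-\bar x\|^2-\tfrac12(\|x\|-\bar r)^2.
$$

The function $q$ vanishes at $\bar x$, and it is $2s$-Lipschitz on the ball of radius $s$ around $\bar x$. The new variable and the associated quadratic gradient are

$$
w(x)=H^{-1}\nabla f(\bar x)+(x-\bar x)+q(x)a,\qquad g(x)=Hw(x).
$$

Multiplying out, and then using (2), we obtain

$$
g(x)=\nabla f(\bar x)+B(x-\bar x)+\rho(\|x\|-\bar r)\bar x=\nabla f(x)-(\sigma(x)-\mu)(x-\bar x). \tag{22}
$$

We also need the following inequality. For $0\preceq B'\preceq B$, $v\in\mathbb R^d$ and $\omega\in\mathbb R$,

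$$
(B'v+\rho\omega\bar x)^TH^{-1}(B'v+\rho\omega\bar x)\le v^TB'v+\rho\bar r\omega^2. \tag{23}
$$

It holds because Cauchy–Schwarz gives $y^T(B'v+\rho\omega\bar x)\le(y^THy)^{1/2}(v^TB'v+\rho\bar r\omega^2)^{1/2}$ for every $y$.

**Lemma B.4.** *We have $\|a\|=O(1/\ell)$. For $x$ and $y$ within distance $\ell+\|\bar x-x_\star\|$ of $\bar x$,*

$$
|\sigma(x)-\sigma(y)|=O\Big(\frac{\|g(x)-g(y)\|+\mu\|x-y\|}\ell\Big),\qquad|\sigma(x)|=O\Big(\frac{\|g(x)\|}\ell+\mu\Big).
$$

*Proof.* Let $S=\bar x^TB^{-1}\bar x+\bar r/\rho$ and $\nu=\mu/\rho$. By Lemma B.1, $\ell^2=O(\mu S+\nu^2)$.

Suppose first that $\nu^2\ge\mu S$. Then $\ell=O(\nu)$. The first two claims follow from $\|a\|\le1/\nu$ and $|\sigma(x)-\sigma(y)|\le\mu\|x-y\|/\nu$.

Otherwise $\ell^2=O(\mu S)$. Since $HB^{-1}\bar x=\rho Su$, we have $a=B^{-1}\bar x/S$, and so $\|a\|^2\le1/(\mu S)=O(\ell^{-2})$. By (22),

$$
g(x)-g(y)=B(x-y)+(\sigma(x)-\sigma(y))\bar x.
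$$

Taking the inner product with $a$ and rearranging gives

$$
\sigma(x)-\sigma(y)=a^T(g(x)-g(y))+\frac{q(x)-q(y)}S.
$$

By Lemma B.1, $q$ is $O(\ell)$-Lipschitz on the ball in question. Since $1/S=O(\mu/\ell^2)$, the second claim follows.

In both cases the third claim follows from the second with $y=x_\star$, because $\sigma(x_\star)=0$ and $\|g(x_\star)\|=\mu\|x_\star-\bar x\|=O(\mu\ell)$. ∎

### B.6 Proof of Lemma B.2

We use the notation of Section B.5. Since $f(\bar x)\le0$, we have $\bar r\le2R$. Thus $\|H\|\le\|A_\star\|+\mu_1+2\rho R\le1/\eta$, and $\alpha H\preceq I$.

Put $w_t=w(z_t)$, $g_t=Hw_t$ and $G=\|(I+\tau H)^{-1}g_1\|$. Note that $g_1=\nabla f(\bar x)$. By (2), (23) and (4), $g_1^TH^{-1}g_1\le3F(\bar x)$. Hence $\tau G^2\le\frac14g_1^TH^{-1}g_1\le\mu\ell^2$, that is,

$$
\tau G\le Q^{-4}\ell. \tag{24}
$$

**Part 1: the relative errors are small.** By the definition of $w$, we have $w_{t+1}=w_t-\alpha h_t(Hw_t+e_t)$, where

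$$
e_t=\nabla f(z_t)-g_t-\frac{q(z_{t+1})-q(z_t)}{\alpha h_t}\,a.
$$

Let $\zeta=Q^{-5/2}$. We show by induction that, for all $s<n$,

$$
\max\{\|\nabla f(z_s)-g_s\|,\ \|e_s\|\}\le\zeta(\|g_s\|+G). \tag{25}
$$

Suppose (25) holds for $s<t$, where $1\le t\le n$. Then (8) holds, and $\|\nabla f(z_s)\|\le2(\|g_s\|+G)$ for $s<t$. Together with (24), this gives

$$
\|z_t-\bar x\|\le\sum_{s<t}\|z_{s+1}-z_s\|\le2Q\tau G\le2Q^{-3}\ell. \tag{26}
$$

By (22), Lemma B.4, (24) and $\tau\mu=Q^{-8}$,

$$
\|\nabla f(z_t)-g_t\|=O\Big(\frac{\|g_t\|}\ell+\mu\Big)Q\tau G=O(Q^{-3})(\|g_t\|+G). \tag{27}
$$

Now let $t<n$. The sum in (8) includes the term $s=t$, so by (27) the bound (26) also holds for $t+1$. Hence $q$ is $4Q^{-3}\ell$-Lipschitz on the segment from $z_t$ to $z_{t+1}$. Since $\|a\|=O(1/\ell)$, the last term of $e_t$ has norm $O(Q^{-3})\|\nabla f(z_t)\|$. Together with (27), this proves (25) for $s=t$.

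We conclude that (26) and (27) hold for all $t\le n$, and that (8) and (9) hold with $t=n$.

**Part 2: the block decreases $f$.** Write $P=P(\alpha H)$, $\xi=w_n-Pw_1$ and $v=x^+-\bar x$. By (9),

$$
\|\xi\|\le Q^{-3/2}\tau G,\qquad\|H\xi\|\le Q^{-3/2}G.
$$

Proposition 3.1(i) gives $\|Pg_1\|\le20G$, so $\|g_n\|\le21G$.

We have $v=-(I-P)w_1+\xi-q(x^+)a$, and $\|q(x^+)a\|=O(\|v\|^2/\ell)=O(Q^{-2}\tau G)$ by (26). Using also (27) at $t=n$, we get

$$
\|\nabla f(x^+)-Pg_1\|=O(Q^{-3/2}G),\qquad\|v+(I-P)w_1\|=O(Q^{-3/2}\tau G). \tag{28}
$$

Expand $f(\bar x)$ around $x^+$ by (3). With $\omega=\|x^+\|-\bar r$, this gives

$$
D\ge-\nabla f(x^+)^Tv+\tfrac13\big(v^TBv+\rho\bar r\omega^2\big)+\tfrac12(\sigma(x^+)-\mu)\|v\|^2.
$$

We estimate the three terms in turn.

- By (26) and (28), the first term is at least $w_1^THP(I-P)w_1-O(Q^{-1/2}\tau G^2)$.
- By (22), $H(w_n-w_1)=Bv+\rho\omega\bar x$. So by (23), the second term is at least $\frac13(w_n-w_1)^TH(w_n-w_1)\ge\frac16w_1^TH(I-P)^2w_1-\frac13\xi^TH\xi$.
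- By (22), (26) and (27), the third term has modulus $\frac12\|\nabla f(x^+)-g_n\|\,\|v\|=O(Q^{-2}\tau G^2)$.

Since $0\preceq P\preceq I$ and $P$ commutes with $H$, it follows that

$$
D\ge\tfrac16g_1^TH^{-1}(I-P)g_1-O(Q^{-1/2}\tau G^2).
$$

Proposition 3.1(i) gives $H^{-1}(I-P)\succeq\frac\tau{20}(I+\tau H)^{-2}$. For large $c$ we therefore have

$$
D\ge\tau G^2/240. \tag{29}
$$

Since $\|\nabla f(x^+)\|=O(G)$, the bounds (26) and (29) prove (a).

**Part 3: contraction when $\gamma>2^c\mu$.** Write $F^+=F(x^+)$, so that $F^+\le\mu\ell^2$. By (6), $\theta(x^+)F^+\le\|\nabla f(x^+)\|^2=O(G^2)$. By Lemma B.4,

$$
|\sigma(x^+)|F^+=O(GF^+/\ell+\mu F^+)=O(G^2+\mu F^+),
$$

where we used $GF^+/\ell\le G^2+(F^+)^2/\ell^2$. Thus $\gamma F^+=O(G^2+\mu F^+)$.

For large $c$, the term $\mu F^+$ is absorbed into the left side, which gives $2^c\mu F^+=O(G^2)$. Multiplying by $\tau$ and using (29) yields $2^cQ^{-8}F^+=O(D)$. Hence $D\ge2Q^{-8}F^+$, and

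$$
F^+\le\frac{F(\bar x)}{1+2Q^{-8}}\le\exp(-Q^{-8})F(\bar x).
$$

This proves (b).

**Part 4: the first coordinate when $\gamma\le2^c\mu$.** Put $p_t=\alpha h_t\theta(z_t)$. The iteration gives

$$
z_{t+1}^{(1)}=(1-p_t)z_t^{(1)}+\alpha h_t|b^{(1)}|. \tag{30}
$$

By $\gamma\le Q\mu$, Lemma B.4 and (8),

$$
\sum_t|p_t|=O(Q^{-7}+Q\tau G/\ell).
$$

By (24), this is at most $1/4$. Every product of distinct factors $1-p_t$ is therefore at least $3/4$. So (30) gives $(x^+)^{(1)}\ge\frac34\tau'|b^{(1)}|\ge\tau|b^{(1)}|/40$.

It also gives $(x^+)^{(1)}\ge\bar x^{(1)}\exp(-\sum_tp_t-\sum_tp_t^2)$. Here $\sum_tp_t^2\le(\sum_t|p_t|)^2=O(Q^{-14}+Q\tau G/\ell)$. By Lemma B.4, (26) and (8),

$$
\Big|\sum_tp_t-\tau'\theta(x^+)\Big|\le\sum_t\alpha h_t|\sigma(z_t)-\sigma(x^+)|=\frac{O(1)}\ell\sum_t\alpha h_t\big(\|g_t\|+G+\mu Q\tau G\big)=O\Big(\frac{Q\tau G}\ell\Big).
$$

Finally, the arithmetic–geometric mean inequality and (29) give

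$$
\frac{Q\tau G}\ell\le Q^{-9}+\frac{Q^{11}\tau^2G^2}{\ell^2}=Q^{-9}+\frac{Q^3\tau G^2}{\mu\ell^2}\le Q^{-9}+O\Big(\frac{Q^3D}{\mu\ell^2}\Big).
$$

This proves (c). ∎

## C Proof of Corollary 4.1

Tildes denote quantities of the perturbed problem. Since $\varsigma/\rho=\eta\varepsilon/2\le R^2/16$, we have $\tilde R\le R+\sqrt{\varsigma/\rho}\le\frac54R$. So Assumptions 1 and 2 hold for $\tilde f$.

For $d\ge3$, the density of $u^{(1)}$ is at most $\sqrt{d/(2\pi)}$. Hence $|\tilde b^{(1)}|\ge\varsigma\delta/\sqrt d$ with probability at least $1-\delta$. On this event, $\Lambda$ satisfies the hypothesis of Theorem 3.1 for $\tilde f$.

We next bound $\tilde r$. If $\tilde r>r$, apply (5) for $f$ at the point $\tilde x_\star$. There $\|\nabla f(\tilde x_\star)\|=\varsigma$, $\theta(\tilde x_\star)\ge\rho(\tilde r-r)$ and $\|\tilde x_\star-x_\star\|\ge\tilde r-r$. This gives $\rho(\tilde r-r)^2\le2\varsigma$. In all cases, then, $\tilde r\le r+\sqrt{\eta\varepsilon}$.

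Theorem 3.1 with accuracy $\varepsilon/2$ now gives $\tilde F(x_t)\le\varepsilon/2$ within the stated number of steps, and at all later block ends. At these points $\tilde f(x_t)\le0$, so $\|x_t\|\le2\tilde R$. Since $|f(x)-\tilde f(x)|\le\varsigma\|x\|$,

$$
F(x_t)\le\tilde F(x_t)+\varsigma(\|x_t\|+r)\le\frac\varepsilon2+\frac72\varsigma R\le\varepsilon.\qquad∎
$$
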